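\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{{\mathbf 1}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\clL}{{\mathcal L}}
\newcommand{\clU}{{\mathcal U}}
\newcommand{\clV}{{\mathcal V}}
\newcommand{\clW}{{\mathcal W}}
\newcommand{\fkK}{{\mathfrak K}}
\newcommand{\fkM}{{\mathfrak M}}
\newcommand{\rmL}{{\mathrm L}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}
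\newcommand{\rmm}{{\mathrm m}}
\newcommand{\Am}{{\mathcal A}_{\mathrm m}}
\newcommand{\Arc}{A_{\mathrm{rc}}}
\newcommand{\Crc}{C_{\mathrm{rc}}}

\begin{document}
\title[A short proof of stabilizability with memory]{A short proof of output-based feedback stabilizability for linear parabolic equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Parabolic equations with memory, output feedback, Luenberger observer, positive kernels, Poincar\'e inequality}
\subjclass[2020]{93B52, 93C20, 93D15}

\begin{abstract}
Khan, Mahajan, and Rodrigues showed that linear parabolic equations with memory can be stabilized by an explicit observer-based feedback, given sufficiently many well-placed actuators and sensors and sufficiently large gains. The closed loop is Lyapunov stable for positive kernels, and decays at the rate of the kernel for exponential ones. We obtain both assertions by differentiating one functional and completing one square. For scalar equations with bounded coefficients in bounded convex domains, we derive the required coercivity directly from the Poincar\'e inequality, without auxiliary functions. The constants are explicit, and the gains are independent of the numbers of actuators and sensors. Two misprints in the original theorem are corrected. An example shows that the corrections are necessary, and that an estimate starting at a positive time cannot in general omit the history.
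\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The subject of this note is the controlled equation, for $t>0$,
\begin{subequations}\label{sys}
\begin{align}
&\tfrac{\partial}{\partial t}y=(\nu\Delta-\Id)y-ay-b\cdot\nabla y+\eta\int_0^t\fkK(t-r)\Delta y(r)\,\rmd r+\sum_{j=1}^{M_\sigma}u_j1_{\omega^j},\qquad y(0)=y_0,\\
&w_i(t)=\int_{\omega_\rmm^i}y(x,t)\,\rmd x,\qquad 1\le i\le S_\varsigma,
\end{align}
\end{subequations}
in a bounded open convex set $\Omega\subset\bbR^d$, under homogeneous Dirichlet or Neumann boundary conditions. Here $\nu>0$ and $\eta\ge0$ are constants, $a(x,t)\in\bbR$ and $b(x,t)\in\bbR^d$ are essentially bounded, and $\fkK$ is the memory kernel. The input $u$ drives the actuators $1_{\omega^j}$ and has to be computed from the output $w$ of the sensors $1_{\omega_\rmm^i}$. The two families are indexed by positive integers $M$ and $S$, and have $M_\sigma$ and $S_\varsigma$ members.

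Khan, Mahajan, and Rodrigues solved this stabilization problem in~\cite[Thm.~3.1]{KMR}. We give a simpler proof of their theorem, including the verification of its hypotheses for~\eqref{sys}.

\subsection{Dynamic output-based feedback stabilization}
Following the notation of~\cite{KMR}, let $H=\rmL^2(\Omega)$, $A=-\nu\Delta+\Id$, and $\Arc=a\Id+b\cdot\nabla$. Write the memory term as $-\eta\Am[y]$, the control forcing as $U_M^\diamond u$, and the output as $w=W_S^\vee y$. The input is $u=K_M^{[\lambda_1]}\widehat y$, where $\widehat y$ solves a copy of the equation with the extra forcing $L_S^{[\lambda_2]}(W_S^\vee\widehat y-w)$. With
\[
z\coloneqq\widehat y-y,\qquad B\coloneqq U_M^\diamond K_M^{[\lambda_1]},\qquad J\coloneqq L_S^{[\lambda_2]}W_S^\vee,
\]
the closed loop is
\begin{subequations}\label{CL}
\begin{align}
\dot y+\eta\Am[y]&=-(A+\Arc-B)y+Bz,& y(0)&=y_0,\label{CL-y}\\
\dot z+\eta\Am[z]&=-(A+\Arc-J)z,& z(0)&=z_0.\label{CL-z}
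\end{align}
\end{subequations}
The simplest operators proposed in~\cite{KMR} are, for disjoint supports,
\begin{equation}\label{KL-orth}
\bigl(K_M^{[\lambda_1]}v\bigr)_j=-\frac{\lambda_1}{\vol\omega^j}\int_{\omega^j}v\,\rmd x,\qquad
L_S^{[\lambda_2]}w=-\lambda_2\sum_{i=1}^{S_\varsigma}\frac{w_i}{\vol\omega_\rmm^i}1_{\omega_\rmm^i}.
\end{equation}

Only one geometric property of the supports will matter. Let $h>0$ and $0<\theta\le1$. A finite family of pairwise disjoint subsets of $\Omega$ of positive measure is called \emph{$(h,\theta)$-distributed} if $\Omega$ can be partitioned, up to a null set, into finitely many open convex cells $Q$ of diameter at most $h$, each containing a member $\omega_Q$ of the family with $\vol\omega_Q\ge\theta\vol Q$. Such families exist for all $h$ and $\theta$, and the chessboard patterns of~\cite{KMR} are examples; see Section~\ref{ssec:coer}.

\begin{mainresult}
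Consider~\eqref{sys} with $\fkK(t)=\rme^{-\gamma t}$, $\gamma>0$, and set
\[
\varrho\coloneqq\bigl(\norm{a}{\rmL^\infty}+\nu^{-1/2}\norm{b}{\rmL^\infty}\bigr)^2+2\gamma+1.
\]
Suppose that the actuator supports and the sensor supports are each $(h,\theta)$-distributed, with $h^2\le\nu\theta/\varrho$, and take~\eqref{KL-orth} with $\lambda_1,\lambda_2\ge\varrho/\theta$. Then, for all $(z_0,y_0)\in H\times H$ and $t\ge0$, the solution of~\eqref{CL} satisfies
\begin{equation}\label{main}
\norm{(z,y)(t)}{H\times H}\le(1+\lambda_1^2)^{1/2}\rme^{-\gamma t}\norm{(z_0,y_0)}{H\times H}.
\end{equation}
\end{mainresult}

The full statement is Theorem~\ref{thm:stab}. Like~\cite[Thm.~3.1]{KMR}, it concerns abstract equations, gives Lyapunov stability for every positive memory term, and compares any two times $t\ge s\ge0$ by means of an energy that includes the history.

It differs from the printed text of that theorem by the correction of two misprints. First, the estimate for general kernels~\cite[Eq.~(3.1a)]{KMR} carries a factor $\rme^{-\gamma(t-s)}$, although its proof yields, and~\cite[Rem.~2.5]{KMR} claims, only Lyapunov stability. Second, \cite[Eq.~(3.2b)]{KMR} has an exponent $\gamma/2$ where its proof has $\gamma$. In addition, the informal estimate~\cite[Eq.~(1.13)]{KMR}, which has no history term, has to be read with $s=0$, as in~\eqref{main}. Section~\ref{ssec:example} shows that each of the three literal versions is false.

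\subsection{Literature review}
The theorem and the feedback operators are due to~\cite{KMR}, which builds on the memoryless theory in~\cite{KR,Rod,KRW} and contains the only earlier proof known to us. That proof has two parts. In the dynamic part, an energy estimate for $z$ is integrated and inserted into an integrated estimate for $y$, and both steps are then repeated with exponential weights. In the geometric part, the coercivity of $A-B$ and $A-J$ is taken from~\cite[Lems.~4.1 and~4.2]{KMR}, for which the reader is sent to the arguments of~\cite{Rod,KRW}. Those arguments use regularized indicator functions, oblique projections onto their span, inverse inequalities in that span, and the divergence of a sequence of constrained Poincar\'e constants.

Our proof is also an energy argument, and it shortens both parts. The four integrated estimates become the single inequality~\eqref{square}. The whole geometric apparatus is replaced by Lemma~\ref{lem:cells}, which compares a function with its cell averages. As a consequence, the gains need not depend on $M$ and $S$, a property obtained in~\cite[Rem.~4.4]{KMR} for modified operators containing $A$.

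The ingredients are classical. Giving extra weight to the driving component is the usual way to build a Lyapunov function for a cascade. The cellwise Poincar\'e inequality is the basis of the volume-element feedback of Azouani and Titi~\cite[Prop.~2.1]{AT}, and Lemma~\ref{lem:cells} adapts their argument to supports that fill only a fraction of each cell; see also~\cite{BF} for averaged measurements in several dimensions. The comparison of oblique and orthogonal projections in Corollary~\ref{cor:coer} appears in~\cite[Sect.~1]{KRW}.

For autonomous equations with memory, stabilizability can also be studied by spectral methods; see~\cite{DL} and the Riccati-based state feedbacks in~\cite{SAMN,SN}. These methods do not address the time-dependent coefficients in~\eqref{sys}. A recent application of oblique projections, to stochastic equations without memory, is~\cite{AHR}.

\subsection{Outline of paper and notation}
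Section~\ref{sec:assum} lists the abstract hypotheses and Section~\ref{sec:stab} proves the theorem. Section~\ref{sec:satisf} checks the hypotheses for~\eqref{sys} and deduces the Main Result. Section~\ref{sec:final}, which is not used in the proofs, treats static feedback and gives the counterexample.

We write $\clL(X,Y)$ for the bounded linear operators from $X$ to $Y$, with $\clL(X)=\clL(X,X)$, and $\Id$ for the identity. The pairing of $V'$ and $V$ is $\langle\cdot,\cdot\rangle$, and $\norm{(z,y)}{H\times H}^2=\norm{z}{H}^2+\norm{y}{H}^2$. Vectors in $\bbR^d$ carry the Euclidean norm.

\section{Assumptions}\label{sec:assum}
The hypotheses are those of~\cite[Sect.~2]{KMR}, except that we do not need a compact embedding. Throughout, $V$ and $H=H'$ are real separable Hilbert spaces, and the operators $B=U_M^\diamond K_M^{[\lambda_1]}$ and $J=L_S^{[\lambda_2]}W_S^\vee$ belong to $\clL(H)$.

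\begin{assumption}\label{ass:A}
The space $V$ is densely and continuously embedded in $H$, and its norm is given by $\norm{v}{V}^2=\langle Av,v\rangle$, where $A\in\clL(V,V')$ is symmetric.
\end{assumption}

\begin{assumption}\label{ass:Arc}
There is a constant $\Crc$ such that, for almost every $t>0$, we can write $\Arc(t)=A_1+A_2$ with $\norm{A_1}{\clL(H,V')}+\norm{A_2}{\clL(V,H)}\le\Crc$.
\end{assumption}

\begin{assumption}\label{ass:KL}
To each $\varrho>0$ correspond thresholds $M_*$, $S_*$, $\lambda_{1*}(M)$, and $\lambda_{2*}(S)$ such that
\begin{equation}\label{coer}
2\langle(A-F)v,v\rangle\ge\norm{v}{V}^2+\varrho\norm{v}{H}^2\qquad\text{for all }v\in V\text{ and }F\in\{B,J\},
\end{equation}
whenever $M\ge M_*$, $S\ge S_*$, $\lambda_1\ge\lambda_{1*}(M)$, and $\lambda_2\ge\lambda_{2*}(S)$.
\end{assumption}

\begin{assumption}\label{ass:mem}
The memory is positive: $\int_0^t\langle\Am[g](\tau),g(\tau)\rangle\,\rmd\tau\ge0$ for $t>0$ and $g\in\rmL^2(0,t;V)$.
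\end{assumption}

A \emph{weak solution} of~\eqref{CL} satisfies the equations in $V'$ for almost every $t$, and its components $g\in\{z,y\}$ have $g\in\rmL^2(0,T;V)$ and $\dot g\in\rmL^2(0,T;V')$ for all $T>0$. Any such $g$ is continuous with values in $H$, and $\norm{g}{H}^2$ is locally absolutely continuous with derivative $2\langle\dot g,g\rangle$; see~\cite[Ch.~III, Lem.~1.2]{Temam}.

\section{Stability of the closed-loop coupled system}\label{sec:stab}
A parameter $\delta$ lets us state and prove the two assertions of~\cite[Thm.~3.1]{KMR} together.

\begin{theorem}\label{thm:stab}
Under Assumptions~\ref{ass:A}--\ref{ass:mem}, consider either of the following cases:
\begin{enumerate}
\item[(i)] $\delta=0$;
\item[(ii)] $\delta=\gamma>0$ and $\Am[g](t)=\int_0^t\rme^{-\gamma(t-r)}A_0g(r)\,\rmd r$, where $A_0\in\clL(V,V')$ is symmetric and nonnegative (for instance, $A_0=-\Delta$).
\end{enumerate}
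Let~\eqref{coer} hold with $\varrho=\Crc^2+2\delta+1$, as it does for all $M\ge M_*$, $S\ge S_*$, $\lambda_1\ge\lambda_{1*}(M)$, and $\lambda_2\ge\lambda_{2*}(S)$. Put $D_1\coloneqq\norm{B}{\clL(H)}^2$. Then every weak solution of~\eqref{CL} satisfies, for all $t\ge s\ge0$,
\begin{equation}\label{est}
\rme^{2\delta t}\norm{(z,y)(t)}{H\times H}^2+\fkM^\delta(t)\le(1+D_1)\Bigl(\rme^{2\delta s}\norm{(z,y)(s)}{H\times H}^2+\fkM^\delta(s)\Bigr),
\end{equation}
where $\fkM^\delta\coloneqq\fkM_z^\delta+\fkM_y^\delta$ and
\begin{equation}\label{hist}
\fkM_g^\delta(t)\coloneqq2\eta\int_0^t\rme^{2\delta\tau}\langle\Am[g](\tau),g(\tau)\rangle\,\rmd\tau\ge0.
\end{equation}
\end{theorem}

\begin{proof}
In case~(i), the sign in~\eqref{hist} is Assumption~\ref{ass:mem}. In case~(ii), with $G(t)\coloneqq\int_0^t\rme^{\gamma r}g(r)\,\rmd r$,
\begin{equation}\label{hist-exp}
\fkM_g^\gamma(t)=2\eta\int_0^t\langle A_0G,\dot G\rangle\,\rmd\tau=\eta\langle A_0G(t),G(t)\rangle\ge0.
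\end{equation}
Since $2|\langle\Arc v,v\rangle|\le2\Crc\norm{v}{H}\norm{v}{V}\le\norm{v}{V}^2+\Crc^2\norm{v}{H}^2$, inequality~\eqref{coer} gives
\begin{equation}\label{margin}
2\langle(A+\Arc-F-\delta\Id)v,v\rangle\ge\norm{v}{H}^2,\qquad v\in V,\quad F\in\{B,J\}.
\end{equation}
The energy $E_g\coloneqq\rme^{2\delta t}\norm{g}{H}^2+\fkM_g^\delta\ge0$ has derivative $2\rme^{2\delta t}\langle\dot g+\eta\Am[g]+\delta g,g\rangle$. Hence, by~\eqref{CL} and~\eqref{margin}, for almost every $t$,
\begin{equation}\label{square}
\rme^{-2\delta t}\tfrac{\rmd}{\rmd t}\bigl(E_y+(1+D_1)E_z\bigr)\le-\norm{y}{H}^2+2(Bz,y)_H-(1+D_1)\norm{z}{H}^2\le-\norm{y-Bz}{H}^2\le0.
\end{equation}
Thus $E_y+(1+D_1)E_z$ is nonincreasing. It lies between $E_y+E_z$ and $(1+D_1)(E_y+E_z)$, which gives~\eqref{est}.
\end{proof}

\begin{remark}
The functionals $\fkM^0$ and $\fkM^\gamma$ are those called $\fkM$ and $\overline\fkM$ in the proof of~\cite[Thm.~3.1]{KMR}. Parameters admissible in case~(ii) are also admissible in case~(i), because~\eqref{coer} persists when $\varrho$ decreases.
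\end{remark}

\section{Satisfiability of the assumptions}\label{sec:satisf}
We return to~\eqref{sys}. Take $H=\rmL^2(\Omega)$, with $V=W_0^{1,2}(\Omega)$ in the Dirichlet case and $V=W^{1,2}(\Omega)$ in the Neumann case, and define $\langle-\Delta v,\phi\rangle\coloneqq(\nabla v,\nabla\phi)_{H^d}$.

\subsection{Satisfiability of Assumptions~\ref{ass:A} and~\ref{ass:Arc}}\label{ssec:A}
The operator $A=-\nu\Delta+\Id$ gives the norm $\norm{v}{V}^2=\nu\norm{\nabla v}{H^d}^2+\norm{v}{H}^2$. The operator $\Arc(t)$ maps $V$ into $H$ with norm at most $\Crc\coloneqq\norm{a}{\rmL^\infty}+\nu^{-1/2}\norm{b}{\rmL^\infty}$.

\subsection{Satisfiability of Assumption~\ref{ass:KL}}\label{ssec:coer}
We use the Poincar\'e inequality in the following form~\cite{PW,Beb}: if $Q\subset\bbR^d$ is open and convex with diameter at most $h$, and $v\in W^{1,2}(Q)$ has mean $v_Q$, then
\begin{equation}\label{poinc}
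\norm{v-v_Q}{\rmL^2(Q)}\le\tfrac h\pi\norm{\nabla v}{\rmL^2(Q)^d}.
\end{equation}

\begin{lemma}\label{lem:cells}
Let $P$ be the orthogonal projection in $H$ onto the span of the indicator functions of an $(h,\theta)$-distributed family. Then
\[
\theta\norm{v}{H}^2\le h^2\norm{\nabla v}{H^d}^2+2\norm{Pv}{H}^2\qquad\text{for all }v\in W^{1,2}(\Omega).
\]
\end{lemma}
\begin{proof}
Let $\overline v$ equal $v_Q$ on each cell $Q$. The functions $1_{\omega_Q}$ are orthogonal and lie in the range of $P$, so Bessel's inequality gives $\norm{P\overline v}{H}^2\ge\sum_Qv_Q^2\vol\omega_Q\ge\theta\norm{\overline v}{H}^2$. By the triangle inequality and~\eqref{poinc},
\[
\sqrt\theta\norm{v}{H}\le\norm{P\overline v}{H}+\norm{v-\overline v}{H}\le\norm{Pv}{H}+2\norm{v-\overline v}{H}\le\norm{Pv}{H}+\tfrac{2h}\pi\norm{\nabla v}{H^d}.
\]
Square both sides and use $8<\pi^2$.
\end{proof}

The lemma covers all the operators in~\cite[Eq.~(4.3)]{KMR}, the oblique ones included. To write them, let $\clU_M$ and $\clW_S$ be the spans of the actuators and of the sensors, with Gram matrices $[\clV_U]$ and $[\clV_W]$. Let $U_M^\vee$ and $W_S^\diamond$ be the adjoints of $U_M^\diamond$ and $W_S^\vee$. The orthogonal projections onto the two spans are $P_U=U_M^\diamond[\clV_U]^{-1}U_M^\vee$ and $P_W=W_S^\diamond[\clV_W]^{-1}W_S^\vee$. For any projections $\Pi_U,\Pi_W\in\clL(H)$ with respective kernels $\clU_M^\perp$ and $\clW_S^\perp$, set
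\begin{equation}\label{KL}
K_M^{[\lambda_1]}=-\lambda_1[\clV_U]^{-1}U_M^\vee\Pi_U^*\Pi_U,\qquad L_S^{[\lambda_2]}=-\lambda_2\Pi_W^*\Pi_WW_S^\diamond[\clV_W]^{-1}.
\end{equation}
The choice $(\Pi_U,\Pi_W)=(P_U,P_W)$ gives~\eqref{KL-orth}.

\begin{corollary}\label{cor:coer}
Let $\varrho>0$. If both families of supports are $(h,\theta)$-distributed with $h^2\le\nu\theta/\varrho$, and $\lambda_1,\lambda_2\ge\varrho/\theta$, then the operators~\eqref{KL} satisfy~\eqref{coer}.
\end{corollary}
\begin{proof}
The projections $\Pi_U$ and $P_U$ have the same kernel, so $\Pi_UP_U=\Pi_U$ and $P_U\Pi_U=P_U$. The first identity gives $B=-\lambda_1P_U\Pi_U^*\Pi_U=-\lambda_1\Pi_U^*\Pi_U$, and the second gives $\norm{\Pi_Uv}{H}\ge\norm{P_Uv}{H}$. By Lemma~\ref{lem:cells},
\[
2\langle(A-B)v,v\rangle-\norm{v}{V}^2\ge\nu\norm{\nabla v}{H^d}^2+2\lambda_1\norm{P_Uv}{H}^2\ge\varrho\norm{v}{H}^2.
\]
The same computation applies to $J=-\lambda_2\Pi_W^*\Pi_WP_W=-\lambda_2\Pi_W^*\Pi_W$.
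\end{proof}

Consequently, Assumption~\ref{ass:KL} holds, with $\lambda_{1*}=\lambda_{2*}=\varrho/\theta$, for any sequences of families in which $\theta$ is fixed and $h\to0$. This includes the construction in~\cite[Sect.~4.2]{KMR}: its cells are the rescaled copies of the reference pattern, and rescaling preserves volume fractions. In an arbitrary bounded convex $\Omega$, one may take as cells the nonempty intersections of $\Omega$ with the open cubes of a grid of side $h/\sqrt d$, and cut from each cell, by a hyperplane, a piece of relative volume $\theta$.

\subsection{Satisfiability of Assumption~\ref{ass:mem}}\label{ssec:mem}
Here $\Am[g](t)=\int_0^t\fkK(t-r)(-\Delta)g(r)\,\rmd r$. The kernels admitted in~\cite[Sect.~4.3]{KMR} are the nonnegative, nonincreasing, convex functions $\fkK\in\mathcal C^2(0,\infty)\cap\rmL^1(0,1)$. They include $\rme^{-\gamma t}$ for $\gamma>0$ and $t^{\gamma-1}$ for $0<\gamma<1$. Their positivity is classical~\cite{NS}; for completeness we recall the argument, which goes back to P\'olya~\cite{Polya}.

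Since $\dot\fkK(t)\to0$ as $t\to\infty$, two integrations give $\fkK(t)=\fkK(\infty)+\int_0^\infty(\ell-t)_+\ddot\fkK(\ell)\,\rmd\ell$. Moreover, $(\ell-|\tau-r|)_+$ is the measure of the set of $\xi\in\bbR$ for which $(\xi,\xi+\ell)$ contains both $\tau$ and $r$. So, with $f=\nabla g$ on $(0,t)$ and $f=0$ elsewhere,
\begin{align*}
2\int_0^t\langle\Am[g],g\rangle\,\rmd\tau&=\iint_{\bbR^2}\fkK(|\tau-r|)\,(f(\tau),f(r))_{H^d}\,\rmd r\,\rmd\tau\\
&=\fkK(\infty)\norm{\int_\bbR f}{H^d}^2+\int_0^\infty\ddot\fkK(\ell)\int_\bbR\norm{\int_\xi^{\xi+\ell}f}{H^d}^2\rmd\xi\,\rmd\ell\ge0.
\end{align*}
Fubini's theorem applies because $\ddot\fkK\ge0$, $\fkK\in\rmL^1(0,t)$, and $f$ is square integrable.

\begin{remark}\label{rem:wp}
For these kernels, \eqref{CL} has exactly one weak solution for each $(z_0,y_0)\in H\times H$. Without memory, the system is given by a measurable, uniformly bounded form on $V\times V$ satisfying a uniform G\aa rding inequality. By Lions' theorem~\cite[Ch.~3]{LM}, it is uniquely solvable for any additional forcing in $\rmL^2(I;V'\times V')$. The map from the forcing to the solution in $\rmL^2(I;V\times V)$ has a Lipschitz constant $C$ common to all intervals $I$ of length $T\le1$. The memory generated within $I$ maps the latter space into the former with norm at most $\eta\nu^{-1}\norm{\fkK}{\rmL^1(0,T)}$. Fix $T$ so that this is less than $1/C$, and apply the contraction principle on successive intervals, with the earlier history as a known forcing.
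\end{remark}

\begin{proof}[Proof of the Main Result]
Corollary~\ref{cor:coer} gives~\eqref{coer} with $\varrho=\Crc^2+2\gamma+1$. Apply case~(ii) of Theorem~\ref{thm:stab} with $A_0=-\Delta$ and $s=0$. We have $\fkM^\gamma(0)=0\le\fkM^\gamma(t)$, and $D_1=\lambda_1^2$ because $B=-\lambda_1P_U$. This is~\eqref{main}.
\end{proof}

\section{Final remarks}\label{sec:final}

\subsection{On static output-based feedback}
Suppose that the sensors coincide with the actuators, as in~\cite[Sect.~7]{KMR}. Then the input $K_M^{[\lambda_1]}y$ given by~\eqref{KL} is a function of the output, since $\Pi_U=\Pi_UP_U$. The resulting equation is~\eqref{CL-y} with $z=0$, so~\eqref{square} says that $E_y$ itself is nonincreasing. Under the hypotheses of the Main Result, this gives $\norm{y(t)}{H}\le\rme^{-\gamma t}\norm{y_0}{H}$.

\subsection{On the form of the estimates}\label{ssec:example}
One example justifies the three corrections announced in the Introduction. Let $\Omega=(0,1)^2$, $a=0$, $b=0$, $\eta>0$, and $\fkK(t)=\rme^{-\gamma t}$. Take any finite families of actuators and sensors and any bounded linear $K_M^{[\lambda_1]}$ and $L_S^{[\lambda_2]}$.

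The equation $j^2+k^2=5^n$ has $4(n+1)$ integer solutions~\cite[Thm.~278]{HW}, at least $n$ of them with $j,k>0$. So $\mu=5^n\pi^2$ is an eigenvalue of $-\Delta$ of multiplicity at least $n$, under either boundary condition. Choose $n>M_\sigma$ with $1+\nu\mu>\gamma$. There is then a corresponding eigenfunction $\phi$ with $\norm{\phi}{H}=1$ and $K_M^{[\lambda_1]}\phi=0$. Let $p$ solve
\[
\ddot p+(1+\nu\mu-\gamma)\dot p+\eta\mu p=0,\qquad p(0)=0,\quad\dot p(0)=1.
\]
Both $p$ and $\dot p$ decay exponentially. For $y\coloneqq\rme^{-\gamma t}\dot p\,\phi$ we have $\Am[y]=\mu\rme^{-\gamma t}p\,\phi$, so $y$ and $z=0$ solve~\eqref{CL}.

\smallskip\noindent
(a) \emph{No factor $\rme^{-\gamma(t-s)}$ can be inserted on the right of~\eqref{est} in case}~(i). It would force $\fkM_y^0(t)\to0$, whereas
\[
\lim_{t\to\infty}\fkM_y^0(t)=2\eta\mu\int_0^\infty\rme^{-2\gamma\tau}p\dot p\,\rmd\tau=2\gamma\eta\mu\int_0^\infty\rme^{-2\gamma\tau}p^2\,\rmd\tau>0.
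\]

\smallskip\noindent
(b) \emph{The functional printed in}~\cite[Eq.~(3.2b)]{KMR} \emph{can be negative.} It is the integral in~\eqref{hist-exp} with $A_0G(\tau)$ replaced by $A_0\int_0^\tau\rme^{\gamma r/2}g(r)\,\rmd r$. For $g=y$, two integrations by parts show that its limit as $t\to\infty$ is
\[
2\eta\mu\int_0^\infty\dot p(\tau)\int_0^\tau\rme^{-\gamma r/2}\dot p(r)\,\rmd r\,\rmd\tau=-\frac{\gamma\eta\mu}2\int_0^\infty\rme^{-\gamma\tau/2}p^2\,\rmd\tau<0.
\]

\smallskip\noindent
(c) \emph{No bound $\norm{(z,y)(t)}{H\times H}\le D\norm{(z,y)(s)}{H\times H}$ holds for all $t\ge s>0$.} The function $p$ attains a positive maximum at some $s>0$, where $\dot p(s)=0$ and $\ddot p(s)=-\eta\mu p(s)\ne0$. Thus $(z,y)$ vanishes at time $s$ but not immediately afterwards. The history term on the right of~\eqref{est} therefore cannot be dropped.

\end{document}
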